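# Concomitant Regression Vectors and the Price of Convexity in M-Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex M-estimators are known to lose accuracy when the noise or the coefficients are far from log-concave. We study jointly convex objectives that fit $K$ regression vectors to the same data and report the last one. We assume an i.i.d. Gaussian design with $n/p\to\delta$, i.i.d. coefficients and errors with finite variance, and separable, strongly convex objectives of at most quadratic growth.

We prove that the infimum of the asymptotic mean squared error over all $K$ and all such objectives is the error of Bayes approximate message passing. It is approached by one sequence of objectives that depends on neither distribution.

We then determine what each vector contributes. Suppose that an unidentified fraction $a$ of the observations is noiseless and that the others have standard normal errors. For unpenalized objectives with $K$ vectors, the threshold in $\delta$ for exact recovery is of order $a^{-\theta_K}$, where
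$$\theta_K=\frac43+\frac{1}{3((3/2)^K-1)}.$$
The exponents $2,\ 8/5,\ 28/19,\dots$ descend from the known barrier for convex M-estimation to the conjectured computational threshold.

## 1. Introduction

A regression vector must often be estimated together with nuisance parameters, and maximum likelihood usually makes this a non-convex problem. Huber's concomitant scale [14] leads to a jointly convex problem instead. Combettes and Müller [8] developed this idea into a general optimization model with many scales, and left open the statistical performance of its heteroscedastic instances. They also observed numerically that one instance recovers the regression vector exactly when a known group of observations is noiseless. The underlying question is how much accuracy joint convexity costs. We examine it in the following setting.

**Model 1.1.** The observations are
$$y=X\bar b+\xi\in\mathbb R^n. \tag{1.1}$$
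The matrix $X\in\mathbb R^{n\times p}$ has rows $(x_i)$ and i.i.d. $\mathcal N(0,1/p)$ entries. The entries of $\bar b$ and of $\xi$ are i.i.d. with laws $\pi$ and $\nu$. Both laws have finite variance, and $\pi$ is not a point mass. The objects $X$, $\bar b$, and $\xi$ are independent, and $n,p\to+\infty$ with $n/p\to\delta\in\,]0,+\infty[$.

This covers the heteroscedastic mean shift model of [8] with random standard deviations and shifts. Huber's estimator, the scaled lasso, and Owen's estimator [20] minimize functions of the form
$$(s,b)\mapsto\sum_{i=1}^n\varphi(s,y_i-x_i^\top b)+\sum_{j=1}^p\psi(s,b_j), \tag{1.2}$$
where $\varphi$ and $\psi$ are convex and $s$ collects the scales.

For known log-concave laws, convex M-estimation can match Bayesian inference [1]. Otherwise several barriers are known.

- For Gaussian noise and the quadratic loss, Celentano and Montanari [6] showed, under mild conditions, that no convex penalty attains the error $\mathcal E$ of Bayes approximate message passing unless a Gaussian smoothing of $\pi$ is log-concave. Outside the so-called hard phase, $\mathcal E$ is the Bayes risk [2].
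- In fixed dimension, Feng, Kao, Xu, and Samworth [12] determined the best convex loss. It is efficient only for log-concave noise.
- For $\nu=a\,\mathrm{Dirac}_0+(1-a)\mathcal N(0,1)$, Compton and Schramm [9] showed that convex M-estimators need $n/p$ of order $a^{-2}$ for exact recovery. Their non-convex method needs only $a^{-4/3}$, up to logarithms, and they give evidence that this is the computational threshold.

In this paper the regression vector itself has concomitants. We replace (1.2) by a convex function of the residuals and coefficients of $K$ regression vectors (Problem 3.1), which is still an instance of the optimization model of [8]. For *regular* objectives, that is, finite and strongly convex ones of at most quadratic growth, we prove the following under Model 1.1.

1. The infimum of the asymptotic error is exactly $\mathcal E$. One sequence of objectives approaches it for all $(\pi,\nu,\delta)$ (Theorem 4.3).
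2. If $\pi(\{0\})+\delta\nu(\{0\})>1$, exact recovery is possible if and only if $\mathcal E=0$ (Theorem 4.4).
3. For the noise law of [9] and unpenalized objectives with $K$ vectors, the exact recovery threshold is of order $a^{-\theta_K}$ (Theorem 5.1). The lower bound allows any fixed number of concomitant scalars.

Thus the barriers above come from using a single regression vector. In the third setting, each additional vector gives a gain that is polynomial in $1/a$ and that no fixed number of scales can provide.

The constructions encode an iterative method in one convex function by means of geometrically decreasing weights. Such weights were used to obtain Knothe's map as a limit of Brenier maps [5], and in energy-based neural networks [23]. Ivkov and Schramm [16] simulated message passing by semidefinite programs of polynomial size, whereas our programs are separable and have $O(p)$ variables. Adaptation combines score matching [12, 15] with the idea of tuning message passing from its own iterates [13, 17]. The resulting objectives are badly conditioned, and we claim no computational gain.

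The lower bound in Theorem 5.1 shows that, for partially noiseless data, this sequential encoding is optimal up to constants. However the $K$ vectors are coupled, convexity orders them so that each can exploit only the accuracy reached by its predecessors.

## 2. Convex functions with almost triangular gradients

### 2.1. Notation and background

We write $\|\cdot\|$ for the Euclidean norm of a vector or of an array of columns, and $\|X\|$ for the operator norm of a design matrix. We set $[\![v]\!]=\|v\|/\sqrt p$. Functions are applied to arrays row by row, and $\operatorname{sign}0=0$. The letters $c$ and $C$ denote positive constants that are independent of $n$ and may change from line to line. "W.h.p." means with probability tending to $1$.

Inside expectations, $\beta\sim\pi$, $\xi\sim\nu$, and $Z\sim\mathcal N(0,1)$ are independent scalars. An array *converges empirically* to a random vector if the row averages of every function $F$ with
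$$|F(v)-F(w)|\le C(1+\|v\|+\|w\|)\|v-w\|$$
converge in probability to the corresponding expectation.

The Fisher information of a finite measure $\mu$ on $\mathbb R$ is [14, Chapter 4]
$$J(\mu)=\sup_{g\in C_c^1(\mathbb R)}\int(2g'-g^2)\,d\mu. \tag{2.1}$$
Set $\mu_V=\mu*\mathcal N(0,V)$. The function $V\mapsto J(\nu_V)$ is nonincreasing on $[0,+\infty[$, and it is finite, positive, and continuous on $]0,+\infty[$. By Brown's identity, for $\tau>0$,
$$\operatorname{mmse}(\tau):=\mathsf E\big(\beta-\mathsf E[\beta\mid\beta+\sqrt\tau Z]\big)^2=\tau-\tau^2J(\pi_\tau). \tag{2.2}$$
With $\operatorname{mmse}(0)=0$, this function is continuous, nondecreasing, and bounded by $\mathsf E\beta^2$. Hence
$$\mathcal F(V)=\operatorname{mmse}\Big(\frac1{\delta J(\nu_V)}\Big) \tag{2.3}$$
is positive, continuous, and nondecreasing on $]0,+\infty[$. Its iterates from $\mathsf E\beta^2$ decrease to a limit $\mathcal E=\mathcal E(\pi,\nu,\delta)$, the error of Bayes approximate message passing.

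We denote by $\mathcal B$ the class of bounded smooth functions all of whose derivatives are bounded, and by $\mathcal C$ the class of sums of a linear form and a function in $\mathcal B$. Both classes are preserved when functions in $\mathcal C$ are substituted for the variables.

### 2.2. Convexification

For $r\in\mathbb R^Q$, write $r_{<k}=(r_1,\dots,r_{k-1})$.

**Proposition 2.1.** *For $1\le k\le Q$, let $\alpha_k\ge0$ and let $g_k=\ell_k+\hat g_k$ be a function on $\mathbb R^{k-1}$, with $\ell_k$ linear and $\hat g_k\in\mathcal B$. Let $g_*\in\mathcal B$ be a function on $\mathbb R^Q$. Given $\varepsilon>0$, set $T(\rho)=\varepsilon^{-2}\tanh(\varepsilon^2\rho)$ and*
$$\Phi(r)=\sum_{k=1}^Q\varepsilon^{4k}\Big(\frac{\alpha_k+\varepsilon}2r_k^2-\ell_k(r_{<k})r_k-\hat g_k(r_{<k})T(r_k)\Big), \tag{2.4}$$
$$\Phi^+(r,\rho)=\Phi(r)+\varepsilon^{4Q+4}\Big(|\rho|+\frac\varepsilon2\rho^2-g_*(r)T(\rho)\Big). \tag{2.5}$$
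*For $\varepsilon$ small enough, $\Phi$ and $\Phi^+$ are strongly convex and have at most quadratic growth. Moreover, with $C$ independent of $\varepsilon$,*
$$\big|\varepsilon^{-4k}\partial_k\Phi(r)-\big(\alpha_kr_k-g_k(r_{<k})\big)\big|\le C\varepsilon(1+\|r\|)\qquad(1\le k\le Q). \tag{2.6}$$
*The same bound holds for $\partial_k\Phi^+(r,\rho)$, uniformly in $\rho$.*

*Proof.* We have $|T|\le\varepsilon^{-2}$, $|T'|\le1$, $|T''|\le\varepsilon^2$, and $|T'(\rho)-1|\le\varepsilon^2|\rho|$. The second derivative of the $k$th parenthesis of (2.4) in a direction $v$ is therefore at least
$$(\varepsilon-C\varepsilon^2)v_k^2-C|v_k|\,\|v_{<k}\|-C\varepsilon^{-2}\|v_{<k}\|^2\ \ge\ \frac\varepsilon2v_k^2-C\varepsilon^{-2}\|v_{<k}\|^2 .$$
Summing with the weights gives the lower bound $\sum_k\varepsilon^{4k}(\varepsilon/2-C\varepsilon^2)v_k^2$, so $\Phi$ is strongly convex. The function $\Phi^+$ is a multiple of $|\rho|$ plus a function of the form (2.4) in $Q+1$ variables, so it is strongly convex too. The growth bound is clear.

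The derivative of the $k$th parenthesis in $r_k$ differs from $\alpha_kr_k-g_k(r_{<k})$ by at most $C\varepsilon|r_k|$. After division by $\varepsilon^{4k}$, the later terms of (2.4) and (2.5) contribute at most $C\varepsilon^4(\|r\|+\varepsilon^{-2})$. This yields (2.6). ∎

## 3. Optimization model and cascades

**Problem 3.1.** Let $N\ge0$ and $K\ge1$ be integers, and let $\varphi$ and $\psi$ be convex functions on $\mathbb R^N\times\mathbb R^K$, none of which depends on $n$. Denote by $B_j$ the $j$th row of $B=[b^{(1)},\dots,b^{(K)}]$. The task is to
$$\underset{s\in\mathbb R^N,\ B\in\mathbb R^{p\times K}}{\text{minimize}}\quad\sum_{i=1}^n\varphi\big(s,\,y_i-x_i^\top b^{(1)},\dots,y_i-x_i^\top b^{(K)}\big)+\sum_{j=1}^p\psi(s,B_j). \tag{3.1}$$
The estimator $\hat b$ is the last column of the solution $\hat B$.

We call $(\varphi,\psi)$ a *program*. It is *unpenalized* if $\psi=0$. It is *regular* if $\varphi$ and $\psi$ are finite with at most quadratic growth, and either $\psi$ is strongly convex, or $\varphi$ is strongly convex and $\delta>1$.

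**Remark 3.2.**

(i) For $K=1$, (3.1) is (1.2).

(ii) Each term of (3.1) is a convex function of an affine image of $(s,B)$. Hence (3.1) is an instance of [8, Problem 3.1] with unknown $(s,B)$ and perspective scales fixed at $1$. The algorithm of [8, Section 4] solves it using proximity operators in dimension $N+K$.

(iii) A regular program has a unique solution w.h.p. Its modulus of strong convexity may be arbitrarily small, and it does not enter our lower bounds.

We now describe the computations to be encoded. Consider variables $z_1,\dots,z_Q$, each of which is a scalar or a vector in $\mathbb R^p$. A vector has the residual column $r_k=y-Xz_k$. A scalar $\sigma$ is identified with the column $z_k=\sigma\mathbf 1_p$, and we set $r_k=\sigma\mathbf 1_n$.

Given functions $f_k,g_k\in\mathcal C$, a *penalized cascade* is the recursion
$$z_k=f_k(z_{<k})-X^\top g_k(r_{<k})\quad\text{for vectors},\qquad \sigma=\frac{\mathbf 1^\top f_k(z_{<k})+\mathbf 1^\top g_k(r_{<k})}p\quad\text{for scalars}. \tag{3.2}$$
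In its program, $\varphi$ is (2.4) built from $(g_k)$ with $\alpha_k\equiv0$, and $\psi$ is (2.4) built from $(f_k)$ with $\alpha_k\equiv1$.

An *unpenalized cascade* has only vector variables, and
$$z_k=(X^\top X)^{-1}X^\top\big(y-g_k(r_{<k})\big). \tag{3.3}$$
In its program, $\varphi$ is (2.4) built from $(g_k)$ with $\alpha_k\equiv1$, and $\psi=0$.

In both cases, an *extended program* is obtained by using (2.5) in place of (2.4). It has one more vector variable.

**Proposition 3.3.** *Fix a cascade and $L\ge1$. Suppose that $n\le Lp$, $\|X\|\le L$, and $[\![y]\!]\le L$. In the unpenalized case, suppose also that $X^\top X\succeq\mathrm{Id}/L$. Then, for $\varepsilon\le\varepsilon_0$, the solution $\hat z$ of the program, or of an extended program, satisfies*
$$\max_{k\le Q}[\![\hat z_k-z_k]\!]\le C\varepsilon .$$
*Here $\varepsilon_0$ and $C$ depend only on $L$ and on the given functions.*

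*Proof.* Write the cascade as $z_k=F_k(z_{<k})$. The maps $F_k$ are $C$-Lipschitz for $[\![\cdot]\!]$, and $[\![z_k]\!]\le C$. Set $d=\max_{k\le Q}[\![\hat z_k-z_k]\!]$.

The objective is differentiable in each of the first $Q$ variables. Stationarity reads $\partial_k\psi=X^\top\partial_k\varphi$ for a vector and $\mathbf 1^\top\partial_k\psi+\mathbf 1^\top\partial_k\varphi=0$ for a scalar. Dividing by $\varepsilon^{4k}$ and using (2.6), we obtain in every case
$$[\![\hat z_k-F_k(\hat z_{<k})]\!]\le C\varepsilon(1+d).$$
Induction on $k$ gives $d\le C\varepsilon(1+d)$, and the claim follows. ∎

For lower bounds we use the following reduction.

**Lemma 3.4.** *Let $(\varphi,\psi)$ be regular and let $\eta>0$. There is a finite family of regular programs with the same $K$, with $N=0$, and with bounded second and third derivatives, such that w.h.p. one of their solutions $B'$ satisfies $[\![B'-\hat B]\!]\le\eta$. These programs are unpenalized if $\psi=0$.*

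*Proof.* W.h.p., $\|X\|\le C$, $[\![y]\!]\le C$, and, if $\delta>1$, $X^\top X\succeq c\,\mathrm{Id}$. The objective (3.1) divided by $p$, say $\Psi$, is then $c$-strongly convex for the norm $(\|s\|^2+[\![B]\!]^2)^{1/2}$. The subgradients of $\varphi$ and $\psi$ grow at most linearly, so the solution $(\hat s,\hat B)$ lies in a fixed ball.

Replace $\varphi$ and $\psi$ by their Moreau envelopes of parameter $\lambda$, convolved with $\mathcal N(0,\lambda^2\mathrm{Id})$. This preserves strong convexity, makes the second and third derivatives bounded, and changes the functions by at most $C\lambda(1+\|\cdot\|^2)$. Freezing $s$ at the points of a finite $\lambda$-net of the ball gives the family.

For the point nearest to $\hat s$, the new normalized objective differs from $\Psi(\hat s,B)$ by at most $C\lambda(1+[\![B]\!]^2)$. Strong convexity gives $[\![B'-\hat B]\!]^2\le C\lambda(1+[\![B'-\hat B]\!]^2)$. It remains to take $\lambda$ small. ∎

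## 4. The optimal error

We need two known results. The first is the state evolution theorem, written in our normalization and with the Onsager coefficients replaced by their limits.

**Lemma 4.1** ([3, Theorem 2]; see also [4]). *Let $f_t,g_t\in\mathcal C$ be functions on $\mathbb R$. Set $V_0=\mathsf E\beta^2$, $\kappa_0=0$, and*
$$\tau_t=\delta\,\mathsf Eg_t(\xi+\sqrt{V_t}Z)^2,\qquad V_{t+1}=\mathsf E\big(f_t(\beta+\sqrt{\tau_t}Z)-\beta\big)^2,\qquad \kappa_{t+1}=\mathsf Ef_t'(\beta+\sqrt{\tau_t}Z).$$
*Suppose that $\delta\,\mathsf Eg_t'(\xi+\sqrt{V_t}Z)=1$ for every $t$. Starting from $b^0=0$ and $u^{-1}=0$, iterate*
$$v^t=y-Xb^t+\kappa_tu^{t-1},\qquad u^t=g_t(v^t),\qquad h^t=b^t+X^\top u^t,\qquad b^{t+1}=f_t(h^t). \tag{4.1}$$
*Then $v^t$ converges empirically to $\xi+\sqrt{V_t}Z$, and $(\bar b,h^t)$ converges empirically to $(\beta,\beta+\sqrt{\tau_t}Z)$.*

The second is the optimality of message passing among first order methods, specialized to additive noise.

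**Lemma 4.2** ([7, 19]). *Suppose that $b\in\mathbb R^p$ is computed from $y$ by a fixed number of operations. Each operation multiplies an available vector by $X$ or $X^\top$, or applies a fixed Lipschitz function row by row to available vectors. Then, for every $\eta>0$, $[\![b-\bar b]\!]^2\ge\mathcal E-\eta$ w.h.p.*

**Theorem 4.3.** *The following hold under Model 1.1.*

*(i) There is a sequence of regular programs $(\varphi_m,\psi_m)$, with $K=2m+1$, that does not depend on $(\pi,\nu,\delta)$ and has the following property. For every $(\pi,\nu,\delta)$, every $\eta>0$, and every sufficiently large $m$, $[\![\hat b-\bar b]\!]^2\le\mathcal E+\eta$ w.h.p.*

*(ii) For every regular program and every $\eta>0$, $[\![\hat b-\bar b]\!]^2\ge\mathcal E-\eta$ w.h.p.*

*Proof.* (i): We first build a version of (4.1) that learns its own nonlinearities. Fix a sequence $(d_l)$ in $C_c^\infty(\mathbb R)$ that is dense in $C_c^1(\mathbb R)$ for the norm $\sup|g|+\sup|g'|$. For a finite measure $\mu$, let
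$$J_m(\mu)=\max_{w\in\mathbb R^m}\Big(\int(2g_w'-g_w^2)\,d\mu-\frac{\|w\|^2}m\Big),\qquad g_w=\sum_{l\le m}w_ld_l .$$
The maximizer is $w=(A+\mathrm{Id}/m)^{-1}q$, where
$$A_{kl}=\int d_kd_l\,d\mu,\qquad q_l=\int d_l'\,d\mu. \tag{4.2}$$
The corresponding function $g[\mu]$ satisfies
$$\int g[\mu]^2d\mu\le\int g[\mu]'d\mu=J_m(\mu).$$
Each $J_m$ is weakly continuous, and $J_m\uparrow J$ by (2.1).

Run (4.1) for $m$ steps with
$$g_t=\frac{g[\delta\nu_{V_t}]}{J_m(\delta\nu_{V_t})},\qquad f_t(h)=h-\tau_t\,g[\pi_{\tau_t}](h). \tag{4.3}$$
The normalization required in Lemma 4.1 holds. The last inequality and Gaussian integration by parts give
$$\tau_t\le\frac1{J_m(\delta\nu_{V_t})},\qquad V_{t+1}\le\tau_t-\tau_t^2J_m(\pi_{\tau_t}). \tag{4.4}$$

Fix $\zeta\in\,]0,1]$ and set $\bar V=V_0+1$. By Dini's theorem,
$$\min\{J_m(\delta\nu_V),\,\delta J(\nu_{V\vee\zeta})\}\to\delta J(\nu_{V\vee\zeta})\quad\text{uniformly for }V\in[0,\bar V].$$
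Likewise, $\tau-\tau^2J_m(\pi_\tau)\to\operatorname{mmse}(\tau)$ uniformly on compact subsets of $[0,+\infty[$. For large $m$, induction on $t$ and (4.4) therefore show that the denominators in (4.3) exceed $1/m$ and that
$$V_{t+1}\le\mathcal F_\zeta(V_t):=\mathcal F(V_t\vee\zeta)+\zeta\le\bar V .$$
Since $\mathcal F_\zeta$ is nondecreasing, its iterates from $\bar V$ are nonincreasing. Hence $\limsup_mV_m\le\mathcal F_\zeta^t(\bar V)$ for every $t$. Letting $\zeta\downarrow0$ and then $t\to+\infty$, and using $\mathcal F(\bar V)\le V_0$, we obtain
$$\limsup_{m\to+\infty}V_m\le\mathcal E. \tag{4.5}$$

Now replace $\delta\nu_{V_t}$ by $p^{-1}\sum_i\mathrm{Dirac}_{v^t_i}$, replace $\pi_{\tau_t}$ by $p^{-1}\sum_j\mathrm{Dirac}_{h_j^t}$, and replace $\tau_t$ by $[\![u^t]\!]^2$. Make the same substitutions in $\kappa_{t+1}=1-\tau_tJ_m(\pi_{\tau_t})$. The recursion no longer involves $(\pi,\nu,\delta)$.

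We write it as a penalized cascade. The vector variables are $b^0,h^0,b^1,\dots,h^{m-1},b^m$. The scalar variables are the empirical moments (4.2) and the numbers $[\![u^t]\!]^2$. Replace the reciprocal in (4.3) by a function in $\mathcal B$ that agrees with it on $[1/m,+\infty[$.

For $n\le mp$, the scalars then range over a fixed compact set on which the matrices $A$ are positive semidefinite. On that set, the coefficients of $g_t$ and of $f_t-\mathrm{Id}$ in the family $(d_l)$, as well as $\kappa_t$, agree with smooth compactly supported functions of the scalars. We use these functions. Row by row, $u^t$ is then a function in $\mathcal B$ of the earlier scalars and residuals, and $v^t$ is a function in $\mathcal C$. Thus every step has the form (3.2).

For large $m$, Lemma 4.1 shows that the vectors generated by (4.1) and (4.3), together with the population values of the scalars, satisfy the cascade equations up to $o_{\mathsf P}(1)$. The cascade maps are Lipschitz. Hence the last variable of the cascade satisfies $[\![z_Q-\bar b]\!]^2\to V_m$ in probability.

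Let $(\varphi_m,\psi_m)$ be the program of this cascade, with $\varepsilon$ so small that the bound of Proposition 3.3 for $L=m$ is at most $1/m$. The hypotheses of that proposition hold w.h.p. when $m$ is large, and (4.5) concludes the proof.

(ii): By Lemma 3.4, we may assume that $N=0$ and that $\nabla\varphi$ and $\nabla\psi$ are Lipschitz. W.h.p., the gradient method
$$B\leftarrow B-\gamma\big(\nabla\psi(B)-X^\top\nabla\varphi(y\mathbf 1^\top-XB)\big),$$
started from $0$ with a small fixed step $\gamma$, converges linearly at a rate independent of $n$. Each iterate is covered by Lemma 4.2, and the claim follows. ∎

One more vector turns a small error into exact recovery.

**Theorem 4.4.** *Under Model 1.1, suppose that $\pi(\{0\})+\delta\nu(\{0\})>1$. Then some regular program satisfies $\hat b=\bar b$ w.h.p. if and only if $\mathcal E=0$.*

*Proof.* Necessity follows from Theorem 4.3(ii). For sufficiency, set
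$$D=\begin{bmatrix}X\\ \mathrm{Id}\end{bmatrix},\qquad e(b)=(y,0)-Db,\qquad \bar e=e(\bar b)=(\xi,-\bar b).$$
Let $I_0$ be the set of zero entries of $\bar e$. It is independent of $X$, and $|I_0|/p$ tends to a limit greater than $1$. We claim that, w.h.p.,
$$\|(D\Delta)_{I_0}\|_1\ge c_0\sqrt p\,\|\Delta\|\qquad\text{for all }\Delta\in\mathbb R^p. \tag{4.6}$$

Delete any $\lceil\vartheta p\rceil$ elements of $I_0$, where $\vartheta>0$ is small. The remaining set $I'$ indexes a set $I$ of rows of $X$ and all the coordinates outside some set $I_1$, where $|I|-|I_1|=|I'|-p\ge cp$. By the Gaussian singular value bound, the submatrix $X_{I,I_1}$ has least singular value at least $c$, except with probability $e^{-cp}$. These constants do not depend on $\vartheta$.

For small $\vartheta$, a union bound therefore covers all deletions. Since $\|X\|\le C$, we obtain $\|(D\Delta)_{I'}\|\ge c\|\Delta\|$ for all $I'$ and $\Delta$. If the deleted entries are the largest ones in magnitude, then $\|(D\Delta)_{I'}\|\le\|(D\Delta)_{I_0}\|_1/\sqrt{\vartheta p}$. This proves (4.6).

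Take the cascade of Theorem 4.3(i), and extend both $\varphi$ and $\psi$ with $g_*(r)=\tanh(r_Q/t)$, where $t>0$. Let $b'$ be the $Q$th variable of the solution, and set $w=\tanh(e(b')/t)$. Then $\hat b$ minimizes the convex function
$$b\mapsto\sum_l\Big(|e_l(b)|+\frac\varepsilon2e_l(b)^2-w_lT(e_l(b))\Big).$$
Its derivative at $\bar b$ in a direction $\Delta$ is
$$\|(D\Delta)_{I_0}\|_1-u^\top D\Delta,\qquad\text{where }u=\operatorname{sign}\bar e+\varepsilon\bar e-w\,T'(\bar e). \tag{4.7}$$
We have
$$[\![u]\!]\le[\![\operatorname{sign}\bar e-\tanh(\bar e/t)]\!]+\frac{\|D\|}t[\![b'-\bar b]\!]+2\varepsilon[\![\bar e]\!].$$
Choose $t$ small, then $m$ large, and then $\varepsilon$ small. By the law of large numbers, (4.5), and Proposition 3.3, $\|D\|[\![u]\!]<c_0$ w.h.p. In view of (4.6), the derivative (4.7) is positive for every $\Delta\ne0$. Hence $\hat b=\bar b$. ∎

**Example 4.5 (noiseless sparse recovery).** Let $\nu=\mathrm{Dirac}_0$ and $0<\rho<\delta<1$. Let $\beta=0$ with probability $1-\rho$, and otherwise let $\log\beta$ be uniform on $[-L,0]$. Hard thresholding at $A\sqrt\tau$ gives, for every $\tau>0$,
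$$\frac{\operatorname{mmse}(\tau)}\tau\le\rho+\mathsf E[Z^2;|Z|>A]+\frac1L\int_0^{+\infty}\gamma\,\mathsf P(|\gamma+Z|\le A)\,d\gamma .$$
The right-hand side is less than $\delta$ when $A$ and then $L$ are large. Since $\mathcal F(V)=\operatorname{mmse}(V/\delta)$, we get $\mathcal E=0$, and Theorem 4.4 applies. Thus, for any $\delta>\rho$, a convex program recovers such vectors exactly once $L$ is large. Basis pursuit needs $\delta\ge(2+o(1))\rho\log(1/\rho)$ as $\rho\downarrow0$, whatever the magnitudes [10].

## 5. Partially noiseless data

We now fix the number of vectors. The noise law
$$\nu=a\,\mathrm{Dirac}_0+(1-a)\mathcal N(0,1),\qquad a\in\,]0,1[, \tag{5.1}$$
describes the experiment of [8, Section 5.1] when the noiseless group is unknown.

**Theorem 5.1.** *Assume Model 1.1 with (5.1) and $\delta>1$. Let $K\ge1$ and set*
$$\theta_K=\frac43+\frac1{3((3/2)^K-1)} .$$
*There are an absolute constant $C_1$ and a constant $c_K>0$, depending only on $K$, such that the following hold.*

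*(i) If $\delta\ge C_1a^{-\theta_K}$, there is a regular unpenalized program with $K$ vectors and no scalars, depending on $(a,\delta,K)$, such that $\hat b=\bar b$ w.h.p.*

*(ii) If $\delta\le c_Ka^{-\theta_K}$, every regular unpenalized program with $K$ vectors and any number of scalars satisfies $[\![\hat b-\bar b]\!]\ge a/2$ w.h.p.*

Since $C_1$ is absolute, $O(\log\log(1/a))$ vectors reach the order $a^{-4/3}$ as $a\downarrow0$.

For an unpenalized program, $\hat B-\bar b\mathbf 1^\top$ does not depend on $\bar b$. We therefore take $\bar b=0$ and $y=\xi$ in this section. Write $\theta=\theta_K$ and
$$\omega_k=\frac23+\frac{(3/2)^k-1}{3((3/2)^K-1)}\qquad(0\le k\le K).$$
These exponents increase with $k$, and
$$\omega_0=\frac23,\qquad\omega_1=\frac\theta2,\qquad\omega_K=1,\qquad2\omega_{k+1}=3\omega_k+\theta-2. \tag{5.2}$$

### 5.1. Sufficiency

The matrix $P=X(X^\top X)^{-1}X^\top$ is a uniformly distributed projector of rank $p$. We use the following case of state evolution for orthogonally invariant matrices.

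**Lemma 5.2** ([21, 22]). *Let $h_k\in\mathcal C$ be functions on $\mathbb R^2$. Set $w^0=0$, $V_0=0$, and*
$$w^{k+1}=\frac{\mathrm{Id}-\delta P}{\delta-1}\,h_k(\xi,w^k),\qquad V_{k+1}=\frac{\mathsf Eh_k(\xi,\sqrt{V_k}Z)^2}{\delta-1}.$$
*If $\mathsf E\,\partial_2h_k(\xi,\sqrt{V_k}Z)=0$ for every $k$, then $(\xi,w^k)$ converges empirically to $(\xi,\sqrt{V_k}Z)$.*

*Proof of Theorem 5.1(i).* In this proof $C$ is absolute. Set $t_k=a^{\omega_k}\in[a,1]$. Starting from $m^0=0$, define an unpenalized cascade $z_1,\dots,z_{K-1}$ by
$$z_{k}=(X^\top X)^{-1}X^\top(y-m^{k-1}),\qquad v^{k}=m^{k-1}+\frac{\delta(r_{k}-m^{k-1})}{\delta-1},\qquad m^k=v^k-\chi_k(v^k),$$
where the functions $\chi_k\in\mathcal B$ are chosen below. Then $w^k=v^k-\xi$ obeys the recursion of Lemma 5.2, with $h_0(\xi,w)=\xi$ and $h_k(\xi,w)=\chi_k(\xi+w)-w$.

We show by induction that $V_k\le t_k^2$. For large $C_1$, we have $V_1\le1/(\delta-1)\le t_1^2$. Suppose that $V_k\le t_k^2$, and put
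$$v=\xi+\sqrt{V_k}Z,\qquad\gamma(x)=xe^{-x^2/(2t_k^2)},\qquad\chi_k=\gamma/\mathsf E\gamma'(v).$$
Under $\mathcal N(0,V)$, the mean of $\gamma'$ is $(1+V/t_k^2)^{-3/2}$. Hence $\mathsf E\gamma'(v)\ge a/3$. Conditionally on $\xi\neq0$, the density of $v$ is at most $1$, so $\mathsf E\gamma(v)^2\le at_k^2+t_k^3\le2t_k^3$. By (5.2),
$$\mathsf E\chi_k'(v)=1,\qquad\mathsf E\chi_k(v)^2\le18\,t_k^3/a^2=18\,a^{-\theta}t_{k+1}^2. \tag{5.3}$$
Thus the hypothesis of Lemma 5.2 holds, and $V_{k+1}=(\mathsf E\chi_k(v)^2-V_k)/(\delta-1)\le t_{k+1}^2$ for large $C_1$.

The $K$th vector comes from an extended program. If $K=1$, take $\chi_*=0$. If $K\ge2$, let $t=t_{K-1}$ and $v=\xi+\sqrt{V_{K-1}}Z$, and set
$$\chi_*(x)=\tanh(x/t)-\kappa\chi_{K-1}(x),\qquad\kappa=t^{-1}\mathsf E\tanh'(v/t)\le a/t+2\le3 .$$
Then $\mathsf E\chi_*'(v)=0$. The inequality $1-\tanh x\le2e^{-2x}$ gives $\mathsf E(\operatorname{sign}\xi-\tanh(v/t))^2\le a+Ct$. With (5.3) and $t\ge a$, this yields
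$$\mathsf E\big(\operatorname{sign}\xi-\chi_*(v)\big)^2\le Ct^3/a^2=Ca^{2-\theta}. \tag{5.4}$$
The final bound also holds for $K=1$, since $\theta_1=2$. In (2.5), let $g_*\in\mathcal B$ be the function that expresses $\chi_*(v^{K-1})$ in terms of $r_1,\dots,r_{K-1}$.

Set $u=\operatorname{sign}\xi-\chi_*(v^{K-1})$. Replace $\operatorname{sign}\xi$ temporarily by $\tanh(\xi/\eta)$, and apply Lemma 5.2 with the last function redefined as $h_{K-1}(\xi,w)=\tanh(\xi/\eta)-\chi_*(\xi+w)$. We have $\delta\|Pu\|\le\|u\|+(\delta-1)\|w^K\|$. Letting $\eta\downarrow0$ and using (5.4), we get $[\![Pu]\!]\le Ca^{1-\theta/2}$ w.h.p. Since $\|X\|\le2\sqrt\delta$ w.h.p.,
$$[\![X^\top u]\!]\le C\sqrt\delta\,a^{1-\theta/2}\le Ca\delta/\sqrt{C_1}. \tag{5.5}$$

If $M$ is an $l\times p$ standard Gaussian matrix, symmetrization and contraction give
$$\mathsf E\inf_{\|\Delta\|=1}\|M\Delta\|_1\ge l\sqrt{2/\pi}-2\sqrt{lp}.$$
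Let $I_0=\{i:\xi_i=0\}$. Since $|I_0|/p\to a\delta\ge C_1$, Gaussian concentration shows that, w.h.p., $\|(X\Delta)_{I_0}\|_1\ge(a\delta/3)\sqrt p\,\|\Delta\|$ for all $\Delta$.

Fix the first $K-1$ vectors at the solution. As in (4.7), the derivative of the objective in the last vector, at $\bar b$ and in a direction $\Delta$, is a positive multiple of $\|(X\Delta)_{I_0}\|_1-\hat u^\top X\Delta$. By Proposition 3.3, $[\![\hat u-u]\!]=O(\varepsilon)$. By (5.5), this derivative is positive for all $\Delta\ne0$ when $C_1$ is large and $\varepsilon$ is small. Hence $\hat b=\bar b$. ∎

### 5.2. Limit equations

Let $N=0$, $\psi=0$, and let $\varphi$ be strongly convex with bounded second and third derivatives. Identify $\mathbb R^{p\times K}$ with $\mathbb R^p\otimes\mathbb R^K$, and set
$$A_i=x_i\otimes\mathrm{Id}_K,\qquad R_i=\xi_i\mathbf 1-\hat B^\top x_i,\qquad U_i=\nabla\varphi(R_i),\qquad D_i=\nabla^2\varphi(R_i).$$
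The Hessian of the objective at $\hat B$ is $H=\sum_iA_iD_iA_i^\top$. Let $H_0$ be the same sum restricted to the indices with $\xi_i=0$. We track the triple
$$\Sigma_n=\frac{\hat B^\top\hat B}p,\qquad\Gamma_n=\frac{\operatorname{tr}_pH^{-1}}p,\qquad S_n=\frac{\operatorname{tr}(H^{-1}H_0)}p,$$
where $\operatorname{tr}_p$ is the partial trace over $\mathbb R^p$. The number $S_n$ is the normalized leverage of the noiseless observations.

Let $\Omega_n$ be the event that $\|\xi\|^2\le2n$ and that the singular values of $X$, and of $X$ with any one row deleted, lie in $[(\sqrt\delta-1)/2,\sqrt\delta+2]$. It holds w.h.p. On it, the triple is bounded and $\Gamma_n\succeq c\,\mathrm{Id}$.

For $\Gamma\succ0$ and $v\in\mathbb R^K$, let $r$ solve $r+\Gamma\nabla\varphi(r)=v$, and put $G_\Gamma(v)=\nabla\varphi(r)$. The Jacobian
$$\nabla G_\Gamma(v)=\big(\nabla^2\varphi(r)^{-1}+\Gamma\big)^{-1}$$
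is bounded, symmetric, and positive definite.

Equations of the following type are known for one vector [11] and for several [18]. We derive the version we need by the leave-one-out method of [11].

**Lemma 5.3.** *Every subsequential limit in law $(\Sigma,\Gamma,S)$ of $(\Sigma_n,\Gamma_n,S_n)$ satisfies, almost surely,*
$$\mathsf E\,G(v)G(v)^\top=\delta\Lambda\Sigma\Lambda,\qquad S=a\operatorname{tr}\big(\Lambda^{-1}\mathsf E\nabla G(W)\big). \tag{5.6}$$
*Here $G=G_\Gamma$, $v=\xi\mathbf 1+W$, and $\Lambda=\mathsf E\nabla G(v)$. The expectations are over independent $W\sim\mathcal N(0,\Sigma)$ and $\xi\sim\nu$.*

*Proof.* A superscript $\circ$ marks quantities computed without the first observation. Given the other observations, $W_n=-(\hat B^\circ)^\top x_1$ has law $\mathcal N(0,\Sigma_n^\circ)$, and
$$\tilde\Gamma=A_1^\top(H^\circ)^{-1}A_1=\Gamma_n^\circ+o_{\mathsf P}(1).$$
Set $v_n=\xi_1\mathbf 1+W_n$, $\tilde U=G_{\tilde\Gamma}(v_n)=O_{\mathsf P}(1)$, and $\tilde B=\hat B^\circ+(H^\circ)^{-1}A_1\tilde U$.

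The first residual at $\tilde B$ is $v_n-\tilde\Gamma\tilde U$, at which $\nabla\varphi$ equals $\tilde U$. The other residuals are $R_i^\circ-d_i$, where $d_i=A_i^\top(H^\circ)^{-1}A_1\tilde U$. The entries of $A_i^\top(H^\circ)^{-1}A_1$ are conditionally centered Gaussian with variance $O(1/p)$. Hence $\sum_{i>1}\|d_i\|^4=O_{\mathsf P}(1/p)$.

In the gradient of the full objective at $\tilde B$, the terms of orders zero and one cancel. The remainder has norm at most $C\|X\|(\sum_{i>1}\|d_i\|^4)^{1/2}$. By strong convexity, $\|\hat B-\tilde B\|=o_{\mathsf P}(1)$. Consequently,
$$U_1=G_{\Gamma_n^\circ}(v_n)+o_{\mathsf P}(1),\qquad R_1=v_n-\Gamma_n^\circ U_1+o_{\mathsf P}(1),\qquad\max_{i>1}\|R_i-R_i^\circ\|=o_{\mathsf P}(1).$$

It follows that $H-H^\circ-A_1D_1A_1^\top$ is $o_{\mathsf P}(1)$ in operator norm, and the analogous statement holds for $H_0$. A bounded perturbation of rank $K$ changes normalized traces by $O(1/p)$. Thus the triple differs by $o_{\mathsf P}(1)$ from its leave-one-out version, which is independent of $(x_1,\xi_1)$. Also, with $L_i=A_i^\top H^{-1}A_iD_i$, Woodbury's formula gives
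$$L_1=\Gamma_n^\circ\,\nabla G_{\Gamma_n^\circ}(v_n)+o_{\mathsf P}(1).$$

We have three exact identities:
$$\sum_iL_i=p\,\mathrm{Id},\qquad\sum_iU_i(R_i-\xi_i\mathbf 1)^\top=0,\qquad\sum_{i:\,\xi_i=0}\operatorname{tr}L_i=pS_n .$$
The first is the partial trace of $H^{-1}H$, and the second follows from $\sum_ix_iU_i^\top=0$. Multiply each identity by $1_{\Omega_n}/n$ and by a bounded continuous function of the triple. Then take expectations and use exchangeability to keep only the term $i=1$.

These terms are uniformly integrable. Indeed, $L_1$ is bounded on $\Omega_n$. Moreover, optimality gives $\varphi(R_1)\le\varphi(v_n)$, so $\|R_1\|\le C(1+\|v_n\|)$, and $\mathsf E[\|v_n\|^4;\Omega_n]\le C$. Passing to the limit, we obtain almost surely
$$\delta\Gamma\Lambda=\mathrm{Id},\qquad\mathsf E\,G(v)\big(W-\Gamma G(v)\big)^\top=0,\qquad S=\delta a\operatorname{tr}\big(\Gamma\,\mathsf E\nabla G(W)\big).$$
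Since $\mathsf E\,G(v)W^\top=\Lambda\Sigma$ by Gaussian integration by parts, (5.6) follows. ∎

### 5.3. Necessity

The next proposition extracts a sequential structure from an arbitrary convex coupling.

**Proposition 5.4.** *There is $c_K>0$, depending only on $K$, with the following property. If $1<\delta\le c_Ka^{-\theta}$, (5.6) holds, and $S\le1/(4K)$, then $S\le1/(16K)$ and $\Sigma_{KK}\ge2a^2$.*

*Proof.* In this proof the constants depend only on $K$, and not on $c_K$. Since $a^2\le a^\theta\le c_K$, we may assume that $a\le1/2$.

*Step 1: coordinates.* Change variables by $v\mapsto O\Lambda^{1/2}v$ and $G\mapsto O\Lambda^{-1/2}G$, with $O$ orthogonal. The Jacobian remains symmetric and positive definite, and (5.6) is preserved. We can choose $O$ so that
$$\Lambda=\mathrm{Id},\qquad\Sigma=\operatorname{diag}(\sigma_k^2),\qquad v=\xi e+W,\qquad e_1\ge\dots\ge e_K\ge0,$$
where $e$ is the image of $\mathbf 1$. Then
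$$\mathsf EG_k(v)^2=\delta\sigma_k^2,\qquad\mathsf E|\partial_lG_k(v)|\le1,\qquad a\operatorname{tr}\mathsf E\nabla G(W)=S. \tag{5.7}$$
The middle bound comes from convexity, which gives $|\partial_lG_k|\le(\partial_kG_k+\partial_lG_l)/2$.

*Step 2: one coordinate at a time.* Set $q_k=(\sum_{l\le k}e_l^2/\sigma_l^2)^{1/2}$, with $0/0=0$ and $q_0=0$. We claim that
$$q_{k-1}\le1/a\quad\Longrightarrow\quad e_k\le C\sigma_k\sqrt\delta\,\big(1+aq_{k-1}^{3/2}\big). \tag{5.8}$$

Split $e=e'+e''$, where $e'$ carries the first $k-1$ coordinates. Let $\zeta\sim\mathcal N(0,1)$ be independent of $W$. The identity $e=\Lambda e$ and integration by parts in $\zeta$ give
$$e_k=(1-a)\,\mathsf E\,\zeta G_k(\zeta e+W)+a\big(\mathsf E\nabla G(W)e''\big)_k+a\big(\mathsf E\nabla G(W)e'\big)_k. \tag{5.9}$$
By (5.7), the first term is at most $\sigma_k\sqrt\delta$, and the second is at most $S\|e''\|\le e_k/4$. If $e'=0$, (5.8) follows.

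Otherwise, set $t=1/q_{k-1}\ge a$. The variable $Z=t\sum_{l<k}e_lW_l/\sigma_l^2$ is standard normal, and $W=tZe'+W'$ with $W'$ independent of $Z$. Define
$$F(x,x')=\mathsf E\,G_k(xe'+x'e''+W').$$
The third term of (5.9) equals $(a/t)\,\mathsf E\,ZF(tZ,0)$. Jensen's inequality and (5.7) give
$$\mathsf EF(tZ,0)^2\le\frac{\delta\sigma_k^2}a,\qquad\mathsf EF(\zeta+tZ,\zeta)^2\le2\delta\sigma_k^2,\qquad\mathsf E|\partial_2F(\zeta+tZ,\zeta)|\le2Ke_k. \tag{5.10}$$
The last bound uses the ordering of the $e_l$. If $t\ge1$, the first bound shows that the third term of (5.9) is at most $\sigma_k\sqrt\delta$, and (5.8) follows.

Suppose that $a\le t<1$. Let $\phi_t$ be the density of $\mathcal N(0,t^2)$, and let $I_x$ be the interval between $0$ and $t\operatorname{sign}x$. For $x'\in I_x$, we have $(x-x')^2\le x^2+t^2$. The density of $(\zeta+tZ,\zeta)$ at $(x,x')$ is therefore
$$\phi_1(x')\phi_t(x-x')\ge c\,\phi_t(x).$$
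In addition, for $x\ne0$,
$$|F(x,0)|\le\frac1t\int_{I_x}|F(x,x')|\,dx'+\int_{I_x}|\partial_2F(x,x')|\,dx' .$$
Let $M>0$. Multiply this inequality by $(|x|/t)\phi_t(x)$ and integrate over $|x|\le Mt$. Bound the first term by the Cauchy–Schwarz inequality and the second bound in (5.10). Bound the second term using $|x|/t\le M$ and the third bound in (5.10). On $\{|Z|>M\}$, use the first bound in (5.10) and $\mathsf E[Z^2;|Z|>M]\le3/M^2$. Altogether,
$$\mathsf E|ZF(tZ,0)|\le\frac{C\sigma_k\sqrt\delta}{\sqrt t}+C_0Me_k+\frac{\sigma_k\sqrt{3\delta}}{M\sqrt a}.$$
Take $M=t/(4C_0a)$. Since $a\le t$, the third term of (5.9) is at most $e_k/4+C\sigma_k\sqrt\delta\,at^{-3/2}$. This proves (5.8).

*Step 3: iteration.* By (5.8), $q_k\le q_{k-1}+C\sqrt\delta\,(1+aq_{k-1}^{3/2})$ as long as $q_{k-1}\le1/a$. We have $\sqrt\delta\le\sqrt{c_K}\,a^{-\theta/2}$ and $2/3\le\omega_{k-1}\le1$. For small $c_K$, induction and (5.2) therefore give $q_k\le C\sqrt{c_K}\,a^{-\omega_k}$ for all $k\le K$. In particular,
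$$q:=q_K\le C\sqrt{c_K}/a. \tag{5.11}$$

Since $q$ is finite, $e$ lies in the range of $\Sigma$. Let $Y=\sum_le_lW_l/\sigma_l^2$. The law of $\zeta e+W$ has density
$$\mathsf E_\zeta\exp(\zeta Y-\zeta^2q^2/2)\ge(1+q^2)^{-1/2}$$
with respect to that of $W$. As $\operatorname{tr}\nabla G\ge0$, it follows that
$$K=\operatorname{tr}\Lambda\ge\frac{1-a}{\sqrt{1+q^2}}\cdot\frac Sa .$$
By (5.11), $S\le2Ka(1+q)\le C\sqrt{c_K}$.

Finally, the original $K$th coordinate is a linear form that takes the value $1$ at $e$. By the Cauchy–Schwarz inequality, its variance under $W$ is at least $q^{-2}\ge a^2/(Cc_K)$. Both conclusions follow when $c_K$ is small. ∎

It remains to remove the hypothesis on $S$. We do so by deforming the program to least squares.

*Proof of Theorem 5.1(ii).* By Lemma 3.4 with $\eta=a/2$, it suffices to show that $(\Sigma_n)_{KK}>a^2$ w.h.p. for every $\varphi$ as in Section 5.2. For $\lambda\in[0,1]$, set
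$$\varphi_\lambda=(1-\lambda)\frac{\|\cdot\|^2}2+\lambda\varphi,$$
and let $S_n(\lambda)$ be the corresponding leverage.

On $\Omega_n$, strong convexity gives $[\![\hat B_\lambda-\hat B_{\lambda'}]\!]\le C|\lambda-\lambda'|$. Hence
$$\sum_i\|D_i(\lambda)-D_i(\lambda')\|\le Cp|\lambda-\lambda'|.$$
Thus $H$ and $H_0$ change by at most $Cp|\lambda-\lambda'|$ in nuclear norm, and $S_n(\cdot)$ is Lipschitz on $\Omega_n$, uniformly in $n$. Choose a finite grid from $0$ to $1$ along which its increments are less than $1/(8K)$.

At each grid point, Lemma 5.3 and Proposition 5.4 show that every limit law of the triple gives zero mass to the closed sets
$$\Big\{\frac1{8K}\le S\le\frac1{4K}\Big\}\qquad\text{and}\qquad\Big\{S\le\frac1{4K},\ \Sigma_{KK}\le a^2\Big\}.$$
Hence, w.h.p., the triple avoids both sets at every grid point.

At $\lambda=0$, the Jacobian $\nabla G$ is constant. So (5.6) gives $S_n(0)\to aK$ in probability, and $aK<1/(8K)$ when $c_K$ is small. The leverage cannot cross the first set in one grid step. Therefore $S_n(1)<1/(8K)$ w.h.p. Since the triple also avoids the second set, $[\![\hat b-\bar b]\!]^2=(\Sigma_n)_{KK}>a^2$ w.h.p. ∎

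## References

[1] M. Advani and S. Ganguli, An equivalence between high dimensional Bayes optimal inference and M-estimation, *Proc. NeurIPS*, 2016.

[2] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová, Optimal errors and phase transitions in high-dimensional generalized linear models, *Proc. Natl. Acad. Sci. USA*, vol. 116, 2019.

[3] M. Bayati and A. Montanari, The dynamics of message passing on dense graphs, with applications to compressed sensing, *IEEE Trans. Inform. Theory*, vol. 57, 2011.

[4] R. Berthier, A. Montanari, and P.-M. Nguyen, State evolution for approximate message passing with non-separable functions, *Inf. Inference*, vol. 9, 2020.

[5] G. Carlier, A. Galichon, and F. Santambrogio, From Knothe's transport to Brenier's map and a continuation method for optimal transport, *SIAM J. Math. Anal.*, vol. 41, 2010.

[6] M. Celentano and A. Montanari, Fundamental barriers to high-dimensional regression with convex penalties, *Ann. Statist.*, vol. 50, 2022.

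[7] M. Celentano, A. Montanari, and Y. Wu, The estimation error of general first order methods, *Proc. COLT*, 2020.

[8] P. L. Combettes and C. L. Müller, Perspective maximum likelihood-type estimation via proximal decomposition, *Electron. J. Stat.*, vol. 14, 2020; arXiv:1805.06098.

[9] S. Compton and T. Schramm, Algorithms for adaptive and heteroskedastic linear regression at the computational threshold, arXiv:2608.18402, 2026.

[10] D. L. Donoho and J. Tanner, Counting faces of randomly projected polytopes when the projection radically lowers dimension, *J. Amer. Math. Soc.*, vol. 22, 2009.

[11] N. El Karoui, D. Bean, P. J. Bickel, C. Lim, and B. Yu, On robust regression with high-dimensional predictors, *Proc. Natl. Acad. Sci. USA*, vol. 110, 2013.

[12] O. Y. Feng, Y.-C. Kao, M. Xu, and R. J. Samworth, Optimal convex M-estimation via score matching, arXiv:2403.16688, 2024.

[13] C. Guo and M. E. Davies, Near optimal compressed sensing without priors: Parametric SURE approximate message passing, *IEEE Trans. Signal Process.*, vol. 63, 2015.

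[14] P. J. Huber, *Robust Statistics*. Wiley, New York, 1981.

[15] A. Hyvärinen, Estimation of non-normalized statistical models by score matching, *J. Mach. Learn. Res.*, vol. 6, 2005.

[16] M. Ivkov and T. Schramm, Semidefinite programs simulate approximate message passing robustly, *Proc. STOC*, 2024.

[17] U. S. Kamilov, S. Rangan, A. K. Fletcher, and M. Unser, Approximate message passing with consistent parameter estimation and applications to sparse learning, *IEEE Trans. Inform. Theory*, vol. 60, 2014.

[18] B. Loureiro, G. Sicuro, C. Gerbelot, A. Pacco, F. Krzakala, and L. Zdeborová, Learning Gaussian mixtures with generalized linear models: Precise asymptotics in high-dimensions, *Proc. NeurIPS*, 2021.

[19] A. Montanari and Y. Wu, Statistically optimal first order algorithms: A proof via orthogonalization, *Inf. Inference*, vol. 13, 2024.

[20] A. B. Owen, A robust hybrid of lasso and ridge regression, *Contemp. Math.*, vol. 443, 2007.

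[21] S. Rangan, P. Schniter, and A. K. Fletcher, Vector approximate message passing, *IEEE Trans. Inform. Theory*, vol. 65, 2019.

[22] K. Takeuchi, Rigorous dynamics of expectation-propagation-based signal recovery from unitarily invariant measurements, *IEEE Trans. Inform. Theory*, vol. 66, 2020.

[23] X. Xie and H. S. Seung, Equivalence of backpropagation and contrastive Hebbian learning in a layered network, *Neural Comput.*, vol. 15, 2003.
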